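# How Many Sites Does Support Vector Exchange Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the distributed parallel support vector machine (DPSVM), sites repeatedly solve their local problems and pass on the support vectors. We ask whether the number of sites affects the number of rounds, when an arbitrary data set is split at random once. The effect turns out to be exponential, and it favors many sites. Let $k$ be the number of global support vectors and $s$ the largest number of support vectors of any subset of the data. On a fully connected network of $L\gg ks\log L$ sites, the mean number of rounds is at most $(1+o(1))k+1$, outside an event of small probability. This bound does not depend on the size or the margin of the data set, and its leading constant is optimal. In contrast, there are separable data in dimension $d$ on which $L$ fully connected sites need $2^{\Omega(d/L)}$ rounds, provided $L\log L$ is at most a small multiple of $d$. The upper bound follows from a mixing property: with many sites, one random split acts almost like a new random split in every round.

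**Index Terms**—Convergence, distributed data mining, random partition, round complexity, support vector machine (SVM).

## I. INTRODUCTION

Exchanging support vectors (SVs) is a simple way to train an SVM exactly on distributed data. Each site runs an ordinary solver, and each message is a subset of the training set. Since every round costs a local solve and a synchronization, the number of rounds largely determines the cost.

Syed *et al.* combined local SVs in a single pass [2]. Caragea *et al.* [3] and Graf *et al.* [4] added feedback to reach the global optimum. Lu, Roychowdhury, and Vandenberghe introduced DPSVM and proved that it terminates on every strongly connected network (SCN) [1]. They observed few rounds on randomly distributed data, but their proof gives no rate. For the related constraints consensus method, in which nodes discard old constraints, Notarstefano and Bullo gave the bound $n^{\delta+1}$ for $n$ constraints and combinatorial dimension $\delta$ [5]. The evidence for faster convergence in [5] and [6] is numerical.

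Good round bounds are known for other algorithms, which descend from Clarkson's method [7]. Collecting *all* violators of the current solution finishes within $\delta+1$ rounds [8], [9]. Reweighting and resampling give a randomized parallel SVM [10], an $O(\delta\log n)$-round gossip algorithm on $n$ nodes [11], and tradeoffs between rounds and communication [12]. In DPSVM, however, a site may hold a global SV for many rounds without sending it. Moreover, the only randomness is the initial split, and every message reveals something about that split.

In this paper, we ask how many sites SV exchange needs in order to be fast. In [1], the size of the network trades parallel computation against communication. If only rounds are counted, two sites would seem best, since each sees half of the data. We show that the worst case behaves in the opposite way. For separable data in $\mathbf R^d$ on a fully connected network, the results are as follows.

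| Placement | Number of sites $L$ | Rounds on worst case data |
|---|---|---|
| Adversarial | $2$ | as many as there are vectors, even for $d=2$ |
| Random | fixed | $2^{\Theta(d)}$ in expectation |
| Random | $o(d/\log d)$ | $2^{\Omega(d/L)}$ with probability $0.95$ |
| Random | at least $Cd^2\log d$ | $\Theta(d)$ with probability $0.95$ |

To our knowledge, the last row is the first polynomial bound for exact SV exchange that is independent of the number of training vectors. It concerns the unmodified algorithm and extends to kernels and soft margins.

We borrow several ideas. The interval structure of bases and the sampling identity come from the theory of LP-type problems [8], [9], and counting bases by sampling is standard [13]. Barbosa *et al.* analyzed a growing pool of local solutions for submodular maximization, using a new partition in each round [14]. Czumaj *et al.* kept one partition nearly random over several phases of a matching algorithm by designing the algorithm for that purpose [15]. Here the corresponding property holds without any such design.

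Section II states the model and gives two baseline bounds. Section III proves fast convergence with many sites. Section IV converts certain programs into data sets, and Section V uses them for the lower bounds. Section VI concludes.

## II. SUPPORT VECTOR EXCHANGE

### A. Problem

Let $S$ index $N\ge1$ training vectors $x_i$ with labels $y_i=\pm1$. Put $a_i=y_i\phi(x_i)$, where the bias is absorbed in the feature map $\phi$ as in [1]. The problem for a subset $R\subseteq S$ is

$$
\begin{aligned}
&\text{maximize}&&\mathbf 1^T\alpha-\tfrac12\Big\|\sum_i\alpha_ia_i\Big\|^2\\
&\text{subject to}&&0\le\alpha\le\gamma\mathbf 1,\qquad \alpha_i=0\ \text{ for } i\notin R .
\end{aligned}\tag{1}
$$

We assume that (1) has a unique solution for every $R$. Write $h(R)$ for its value, $w(R)=\sum_i\alpha_ia_i$ for the classifier, and $B(R)=\{i:\alpha_i>0\}$ for the SV set. Let

$$B^*=B(S),\qquad k=|B^*|,\qquad s=\max_R|B(R)|.$$

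Uniqueness holds for a positive definite Gram matrix, which is the assumption of [1]. It also holds for vectors in *general position* in $\mathbf R^d$, meaning that any $d$ or fewer are linearly independent and no $d+1$ lie on an affine hyperplane. We call such data *separable* if some $w$ has $a_i^Tw\ge1$ for all $i$ and $\gamma$ is so large that the upper bounds in (1) are never active. Separable data have $s\le d$.

### B. Bases and Violators

A *basis* is a set of the form $B(R)$. Its set of *violators* is

$$V(B)=\{i\in S\setminus B: a_i^Tw(B)<1\}.$$

*Lemma 1—Intervals:* Let $B$ be a basis. Then $B(R)=B$ if and only if $B\subseteq R$ and $R\cap V(B)=\emptyset$.

*Proof:* An optimal $\alpha$ with support $B$ also solves the problem for $B$, so it is determined by $B$. It satisfies the Karush–Kuhn–Tucker (KKT) conditions on the coordinates in $B$. For $R\supseteq B$, the remaining conditions are $a_i^Tw(B)\ge1$ for $i\in R\setminus B$. ∎

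In particular,

$$B(R)\subseteq R'\subseteq R\quad\Longrightarrow\quad B(R')=B(R).\tag{2}$$

### C. Algorithm

There are $L\ge2$ sites, and we put $p=1/L$. Each vector has a *home* site, and $A_l$ is the set of vectors with home $l$. Unless stated otherwise, the homes are independent and uniform. The data set itself is fixed and arbitrary.

We study synchronous DPSVM, starting from $S_l^1=A_l$. Round $t=1,2,\dots$ has two steps.

1. Each site $l$ computes $B_l^t=B(S_l^t)$ and sends it along its outgoing edges.
2. Each site forms $S_l^{t+1}$ by adding all received vectors to $S_l^t$.

Let $T$ be the first round in which $B_l^t=B^*$ for all $l$. The stopping test of [1] succeeds one round later. By Lemma 1, the distribution of $B(A_l)$ is

$$\pi(B)=p^{|B|}(1-p)^{|V(B)|},\qquad \sum_B\pi(B)=1.\tag{3}$$

### D. Two Baseline Bounds

Without a random split, a small value of $s$ gives no protection.

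*Proposition 1:* For every $N\ge3$, there are $N$ separable vectors in $\mathbf R^2$ and a placement on two sites for which $T=N$ and every vector is transmitted.

*Proof:* Take $a_t=((-4)^t,\,1-\epsilon2^t)$ for $1\le t\le N$, with $\epsilon>0$ small. Place the odd indices at one site and the even indices at the other.

The point $a_{t+j}$ is strictly above the line through $a_t$ and $a_{t+1}$ exactly when $5\cdot2^j+(-4)^j<6$. This holds for $j<0$ and for odd $j\ge3$. For small $\epsilon$, the point of that line nearest to the origin lies strictly between $a_t$ and $a_{t+1}$. Hence a set that contains $t$ and $t+1$ but none of $t+2,t+4,\dots$ has basis $\{t,t+1\}$.

The bases in round 1 are $\{1\}$ and $\{2\}$. By induction, those in round $t$ are $\{t-1,t\}$ and $\{t,t+1\}$ for $2\le t<N$. All inequalities used are strict, so the vectors can be perturbed into general position. ∎

A random split removes the dependence on $N$ for every topology.

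*Proposition 2:* On every SCN, $\mathbf E\,T\le L^{s+1}$.

*Proof:* Let $n_l$ count the bases with no violator in $A_l$. By (3),

$$\mathbf E\,n_l=\sum_B(1-p)^{|V(B)|}\le L^s .$$

Site $l$ visits only these bases. By uniqueness, each change of basis strictly increases its objective value, so it makes at most $n_l-1$ changes.

Suppose no site changes its basis between rounds $t$ and $t+1$. As in [1], the objective values are then nondecreasing along every edge, and so they are all equal. By uniqueness, the bases are equal too. The common basis has no violator at any site and is therefore $B^*$. Thus $T-1\le\sum_l(n_l-1)$. ∎

## III. PROOF OF FAST CONVERGENCE

From now on the network is fully connected. Let $P_t$ be the set of vectors broadcast in the first $t$ rounds, with $P_0=\emptyset$. We call these vectors *public*. Then $S_l^{t+1}=A_l\cup P_t$.

The *history* at time $t$ lists all $B_l^r$ with $r\le t$. For $i\notin P_t$, define

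$$U_t(i)=\{l: i\notin V(B_l^r)\text{ for all }r\le t\}.$$

These are the sites that could still be the home of $i$.

*Lemma 2—Conditional Independence:* Given the history at time $t$, the homes of the vectors $i\notin P_t$ are independent, and the home of $i$ is uniform on $U_t(i)$.

*Proof:* Fix a history of positive probability. It determines $P_0,\dots,P_t$. By Lemma 1 and induction on the round, it occurs exactly when

$$B_l^r\setminus P_{r-1}\subseteq A_l,\qquad V(B_l^r)\cap A_l=\emptyset\qquad\text{for all } l \text{ and } r\le t.\tag{4}$$

These conditions restrict each home separately. For $i\notin P_t$, they say that the home lies in $U_t(i)$. ∎

The next lemma limits what the history can reveal about vectors that have not been sent. For a fixed set $W\subseteq S$, let

$$
Z_t(W)=\begin{cases}\displaystyle\prod_{i\in W}\frac{L}{|U_t(i)|},& W\cap P_t=\emptyset,\\[2mm] 0,&\text{otherwise.}\end{cases}
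$$

*Lemma 3—Likelihood Ratio:* Each $Z_t(W)$ is a nonnegative supermartingale with initial value $1$. The same is true of

$$M_t=\sum_B\pi(B)\,Z_t(V(B)).$$

*Proof:* Let $\mathbf P$ be the law of the history, and let $\mathbf Q$ be its law when $W$ is deleted before the algorithm starts. Consider a history $\omega$ with $\mathbf P(\omega)>0$.

If $\omega$ broadcasts an element of $W$, then $\mathbf Q(\omega)=0$. Otherwise, $\omega$ occurs after the deletion exactly when the restrictions (4) hold for the vectors outside $W$. In both cases, $Z_t(W)=\mathbf Q(\omega)/\mathbf P(\omega)$.

Summing over the one-round extensions $\omega'$ of $\omega$ with $\mathbf P(\omega')>0$ gives

$$\mathbf E[Z_{t+1}(W)\mid\omega]=\sum_{\omega'}\frac{\mathbf Q(\omega')}{\mathbf P(\omega)}\le Z_t(W).$$

The statement for $M_t$ follows from (3). ∎

We now compare the next round with a round that uses fresh samples. Fix the history at time $t$ and a set $H\subseteq S\setminus P_t$ with $|H|\le s$. Put $D=S\setminus(P_t\cup H)$, and define two kinds of distribution on bases.

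- $\mu_l$ is the conditional law of $B(P_t\cup(A_l\setminus H))$.
- $\nu$ is the law of $B(P_t\cup R)$, where $R$ contains each element of $D$ independently with probability $p$.

For $H=\emptyset$, these describe the next message of site $l$ without and with a new random split.

*Lemma 4—Mixing:* The total variation distances satisfy

$$\sum_{l=1}^L\|\mu_l-\nu\|_{\rm TV}\le 8s\ln L+4\ln M_t .$$

*Proof:* For $i\notin P_t$, let $q_l(i)=1/|U_t(i)|$ if $l\in U_t(i)$, and let $q_l(i)=0$ otherwise. Put $\lambda_i=1-|U_t(i)|/L$.

Call a basis *admissible* if $V(B)\cap P_t=\emptyset$ and $B\cap H=\emptyset$. Both laws vanish on the other bases. For admissible $B$, Lemmas 1 and 2 give

$$
\nu(B)=p^{|B\cap D|}(1-p)^{|V(B)\cap D|},\qquad
\frac{\mu_l(B)}{\nu(B)}=\prod_{i\in B\cap D}\frac{q_l(i)}p\prod_{i\in V(B)\cap D}\frac{1-q_l(i)}{1-p}.
$$

A factor $q_l(i)/p$ is at least $1$ unless $l\notin U_t(i)$. Since $\prod_j(1-z_j)\ge1-\sum_j z_j$ for $z_j\in[0,1]$,

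$$
\Big(1-\frac{\mu_l(B)}{\nu(B)}\Big)_+\le\sum_{i\in B\cap D}\mathbf 1[l\notin U_t(i)]+\sum_{i\in V(B)\cap D}\frac{(q_l(i)-p)_+}{1-p}.
$$

We have $\sum_l\mathbf 1[l\notin U_t(i)]=\lambda_i/p$ and $\sum_l(q_l(i)-p)_+=\lambda_i$. Averaging over $\nu$ and summing over $l$ therefore yields

$$
\sum_l\|\mu_l-\nu\|_{\rm TV}\le\sum_{i\in D}\lambda_i\left(\frac{\nu\{B:i\in B\}}{p}+\frac{\nu\{B:i\in V(B)\}}{1-p}\right).\tag{5}
$$

The two fractions are equal, which is the sampling identity of [8]. To see this, consider the event that $i$ violates $B(P_t\cup(R\setminus\{i\}))$. It is independent of whether $i\in R$. By Lemma 1 and (2), $i$ belongs to $B(P_t\cup R)$ exactly when this event occurs and $i\in R$. Likewise, $i$ violates that basis exactly when the event occurs and $i\notin R$.

Hence the right side of (5) is at most $4\,\mathbf E_\nu\sum_{i\in V(B)}\lambda_i$. For admissible $B$, the inequality $\lambda\le-\ln(1-\lambda)$ gives $\sum_{i\in V(B)}\lambda_i\le\ln Z_t(V(B))$. Also,

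$$\nu(B)=\pi(B)\,p^{-|B\cap P_t|}(1-p)^{-|V(B)\cap H|}\le L^{2s}\pi(B).$$

Jensen's inequality now gives

$$\mathbf E_\nu\ln Z_t(V(B))\le\ln\sum_B\nu(B)Z_t(V(B))\le2s\ln L+\ln M_t.\qquad∎$$

The bound does not grow with $t$, and it is shared among all $L$ sites. We next convert it into progress.

*Proposition 3:* Fix a history for which $H=B^*\setminus P_t$ is nonempty, $M_t\le L$, and $|U_t(b)|\ge u$ for all $b\in H$. Then the conditional expectation of $|H\cap P_{t+1}|$ is at least $1-12s\ln L/u$.

*Proof:* Every admissible basis $B$ has a violator in $H$. Otherwise it has none in $B^*$, and Lemma 1 and (2) give $B=B(B\cup B^*)=B^*$. This contradicts $B\cap H=\emptyset$. Fix one violator $b(B)\in H$ for each admissible $B$.

Let $\tilde B_l=B(P_t\cup(A_l\setminus H))$. If $b(\tilde B_l)\in A_l$, then $B_l^{t+1}$ contains an element of $H\cap A_l$. Indeed, if it did not, (2) would give $B_l^{t+1}=\tilde B_l$, and this basis has a violator at site $l$. The sets $A_l$ are disjoint, so

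$$|H\cap P_{t+1}|\ge\sum_l\mathbf 1[b(\tilde B_l)\in A_l].$$

By Lemma 2, the homes of $H$ are conditionally independent of $\tilde B_l$. The right side thus has conditional expectation

$$\sum_l\sum_B\mu_l(B)\,q_l(b(B)).$$

If every $\mu_l$ is replaced by $\nu$, this sum equals $1$, because $\sum_lq_l(b)=1$. Since $0\le q_l(b)\le1/u$, the replacement changes the sum by at most $u^{-1}\sum_l\|\mu_l-\nu\|_{\rm TV}$. Lemma 4 bounds this by $12s\ln L/u$. ∎

*Theorem 1:* Let $0<\epsilon<1$. On a fully connected network, there is an event $G$ such that

$$\mathbf P(G)\ge1-\frac{14\,ks\ln L}{\epsilon L},\qquad \mathbf E[T\,\mathbf 1_G]\le1+\frac{k}{1-\epsilon}.$$

Moreover, for every integer $j\ge1$,

$$\mathbf P(T>4kj+1)\le2^{-j}+\frac{28\,ks\ln L}{L}.\tag{6}$$

*Proof:* Put $u=12s\ln L/\epsilon$. Let $\theta$ be the first time $t\ge0$ at which $M_t>L$ or $Z_t(\{b\})>L/u$ for some $b\in B^*$. Let $G=\{\theta=\infty\}$.

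A nonnegative supermartingale starting at $1$ ever exceeds $c$ with probability at most $1/c$. By Lemma 3,

$$\mathbf P(\theta<\infty)\le\frac{1+ku}{L}\le\frac{14\,ks\ln L}{\epsilon L}.$$

Let $t^*$ be the first time at which $B^*\subseteq P_t$. By (2), $T\le t^*+1$. Whenever $t<\min(t^*,\theta)$, Proposition 3 shows that the next round makes public at least $1-\epsilon$ new elements of $B^*$ in conditional expectation. There are only $k$ such elements, so summing over $t$ gives

$$(1-\epsilon)\,\mathbf E\min(t^*,\theta)\le k .$$

This proves the first statement.

Now take $\epsilon=1/2$. The same summation, started from any history, bounds the expected remaining time until $\min(t^*,\theta)$ by $2k$. By Markov's inequality, each further block of $4k$ rounds reaches this time with conditional probability at least $1/2$. This proves (6). ∎

The proof uses only the interval property of Lemma 1. It therefore applies to every nondegenerate LP-type problem or violator space [9], provided that sites keep what they receive.

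## IV. IMPLEMENTING PROGRAMS BY DATA SETS

For the lower bounds, we need data on which the SVM solver carries out a prescribed computation.

### A. Guarded Programs

*Definition 1:* A *guarded program* on a finite set $E$ has two parts.

The first is a binary tree whose internal nodes carry disjoint nonempty subsets of $E$, called *guards*. On input $R\subseteq E$, we descend from the root. We go right if the guard is *complete*, meaning contained in $R$, and left otherwise. The leaf reached is the *address* of $R$. The guards at right turns are *passed*, and those at left turns are *pending*.

The second is a decision tree at each address. It adaptively *reads* elements of $E$, that is, tests whether they belong to $R$. On every input with that address, it must read an absent element of each pending guard.

The *output* $O(R)$ consists of the passed guards and all elements read and found present. The *width* is the maximum, over all inputs, of the number of elements that are read or lie in a passed or pending guard.

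A pending guard thus affects the address, but only the part that is read can appear in the output.

### B. Realization

*Lemma 5—Realization:* For every guarded program of width at most $\kappa\ge1$, there is a separable data set in general position in $\mathbf R^{2\kappa+2}$ with the following properties.

1. It consists of one vector for each element of $E$, together with several groups of auxiliary vectors. The number of groups is fixed by the program, and their size may be chosen freely.
2. If $R$ meets every group, then $B(R)$ consists of $O(R\cap E)$ and one auxiliary vector.

*Proof:* A *state* $\sigma$ is an address together with a branch of its decision tree that occurs for some input. Let $O_\sigma$ be its output, and let $F_\sigma$ be the set of elements it reads and finds absent. Order the states by address from left to right. Within an address, order them lexicographically, with "absent" before "present."

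Identify $E$ with a set of distinct real numbers. Choose a polynomial $f_\sigma$ of degree at most $2\kappa$ that equals

- $0$ on $O_\sigma$,
- $-\kappa$ on $F_\sigma$,
- $1$ on all other elements of pending guards,

and is positive on the rest of $E$. To obtain it, interpolate the at most $\kappa$ prescribed values and add a large multiple of $\prod_e(z-e)^2$, with the product over the interpolation points. The sum of $f_\sigma$ over any pending guard of $\sigma$ is negative.

Fix a state $\tau$. Form a list of blocks: first its passed guards from the root down, then the elements it reads and finds present, as singletons in the order read.

For each $\sigma<\tau$, some block has a negative $f_\sigma$-sum and all earlier blocks have sum zero. If the addresses differ, this block is the guard at which the two paths separate. If they agree, it is the first element on which the answers differ. Giving the blocks rapidly decreasing positive weights produces numbers $\beta_{\tau e}>0$, $e\in O_\tau$, such that

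$$g_\tau(\sigma):=\sum_{e\in O_\tau}\beta_{\tau e}f_\sigma(e)<0\qquad\text{for all }\sigma<\tau.$$

Let $c_\sigma\in\mathbf R^{2\kappa+1}$ be the coefficient vector of $1+f_\sigma$. We can choose numbers $\eta_\sigma$ and rescale the $\beta$'s so that

$$c_\tau^T(c_\sigma-c_\tau)+\eta_\sigma-\eta_\tau>g_\tau(\sigma)\qquad\text{for all }\sigma\ne\tau.\tag{7}$$

To do so, treat the states $\xi$ in increasing order. First take $\eta_\xi$ large enough for all inequalities with $\sigma=\xi>\tau$. Then scale up the numbers $\beta_{\xi e}$ until all inequalities with $\tau=\xi>\sigma$ hold.

For a large number $\Lambda$, define

$$a_e=(1,e,\dots,e^{2\kappa},0),\qquad w_\sigma=(c_\sigma,\ \Lambda+\eta_\sigma/\Lambda),\qquad v_\tau=w_\tau-\sum_{e\in O_\tau}\beta_{\tau e}a_e .$$

Then $a_e^Tw_\sigma=1+f_\sigma(e)$. As $\Lambda\to\infty$, we have $v_\tau^Tw_\tau\to\infty$, while $v_\tau^T(w_\sigma-w_\tau)$ tends to the left side of (7) minus its right side. For large $\Lambda$, the auxiliary vectors $a_\tau=v_\tau/(v_\tau^Tw_\tau)$ therefore satisfy

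$$a_\tau^Tw_\tau=1,\qquad a_\tau^Tw_\sigma>1\quad(\sigma\ne\tau).$$

Take an input in state $\tau$, together with all auxiliary vectors. The classifier $w_\tau$ satisfies all their margin constraints. The tight vectors are exactly $a_\tau$ and the $a_e$ with $e\in O_\tau$, and $w_\tau$ is a combination of these with positive coefficients. They are linearly independent, by the Vandermonde property and the last coordinate. The KKT conditions show that they form the SV set, and that this set is stable under small perturbations.

Replace each $a_\tau$ by a group of distinct multiples, with factors sufficiently close to $1$. Among the members of a group that are present, only the shortest can be tight. Thus property 2 holds and is still stable. Finally, perturb all vectors into general position, and take $\gamma$ larger than every hard margin multiplier of every subset. ∎

## V. WORST CASE PERFORMANCE

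### A. Optimality of the Bound for Many Sites

*Proposition 4:* For all $k\ge2$ and $L\ge2$, there is a separable data set in $\mathbf R^{2k}$ with $k$ global SVs for which $\mathbf P(T\ge k)\ge1-k/L$.

*Proof:* Use the program with no guards that reads $e_1,\dots,e_{k-1}$ in order and stops at the first absent element. Lemma 5 gives a data set with $|B^*|=k$. Choose the groups so large that every site meets every group with probability at least $1-1/L$.

With probability at least $1-(k-2)/L$, no two consecutive elements share a home. When both events occur, $e_t$ is first broadcast in round $t$, so $T\ge k$. ∎

### B. Construction for Few Sites

The next program makes the sites visit exponentially many addresses in order. One site, the *leader*, reads guards from one side, and the other sites, the *followers*, read them from the other side. A pending guard stays hidden as long as each side is blocked by an element held by the other.

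All sites run the same program, so each must infer its role from the vectors it holds. A fresh *key* at each address makes this possible. Some guards are placed badly by the random split, and a look-ahead step makes these public before they are reached.

Fix $n\ge1$, and let $m=L\lceil C_0(n+\ln L)\rceil$ for a large absolute constant $C_0$.

The *outer tree* has a root whose left child is a leaf and whose right subtree is a complete binary tree of height $n$. Replace every leaf by a *chain* of $2n+1$ nodes, each the right child of the previous one. The left children of the chain nodes, and the right child of the last chain node, are the addresses. The *exit node* of an address is its deepest left turn, if it has one. Each internal node is the exit node of exactly one address, the rightmost one in its left subtree.

Every internal node has a guard $X\cup Y$ with $|X|=|Y|=6L$. Every address has a key of $m$ elements. There is one further element, the *marker*. All these sets are disjoint.

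At each address, the program takes the following steps.

1. Read the marker and the key. Select *mode 1* if the marker is present and fewer than $3m/(2L)$ key elements are present. Otherwise select *mode 2*.
2. *Probe* every pending guard and every guard of the current chain. A probe in mode 1 reads $Y$, and then reads $X$ only if all of $Y$ is present. A probe in mode 2 does the same with $X$ and $Y$ exchanged.
3. Find the deepest left turn of the address in the outer tree, if there is one. Starting at its right child, descend the outer tree by probing, going right at complete guards and left otherwise. Probe every guard of the chain reached.
4. In mode 2, read the whole guard of the exit node, if there is one.

A probe of an incomplete guard always reads an absent element, so this is a guarded program. Its width is $O(L(n+\log L))$. We apply Lemma 5 to it.

### C. Effect of the Random Split

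The leader is the home of the marker. Call a guard *good* if $X$ has an element whose home is the leader and $Y$ has an element whose home is a follower. Otherwise call it *bad*. Given the leader, the guards are independently good with a common probability

$$\rho\ge1-e^{-6}-2^{-12}>0.997.$$

Call an address *regular* if all its pending guards are good.

*Lemma 6—Typical Placement:* With probability at least $0.95$, all of the following hold.

- a) Every site initially holds more than $3m/(4L)$ and fewer than $5m/(4L)$ elements of every key.
- b) Every chain has at least $n+1$ good guards.
- c) The root guard and the first two guards of the leftmost chain are good.
- d) At least $1.9^n/2$ chains contain a regular address.
- e) Every site initially meets every auxiliary group.

*Proof:* We show that each condition fails with probability at most $0.01$.

For a), Chernoff's inequality and a union bound give at most $2L(2^n+1)(2n+2)e^{-m/(48L)}$, which is small enough for large $C_0$. For b), the bound is $(2^n+1)2^{2n+1}(0.003)^{n+1}$. For c), it is $0.009$.

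For d), count the chains to the right of the root whose outer paths turn left only at good guards. The last address of each such chain is regular. Their number is generation $n$ of a branching process with offspring distribution $1+\mathrm{Bernoulli}(\rho)$. Its mean is $(1+\rho)^n$, and its variance is at most $(1-\rho)(1+\rho)^{2n-1}$. Chebyshev's inequality gives the claim.

For e), choose the groups sufficiently large. ∎

Fix a placement satisfying a)–e). By e), in every round each site broadcasts exactly the output of the program and one auxiliary vector.

List the regular addresses from left to right as $r_0,\dots,r_J$. By c), $r_0$ and $r_1$ are the two leftmost addresses. The address $r_J$ is the rightmost one. By b), a chain containing a regular address contains at least $n+2$ of them. Hence d) gives $J+1\ge1.9^n$.

*Lemma 7—Trajectory:* In round $2j+1$, $0\le j\le J$, every site is at $r_j$. In round $2j+2$, $0\le j<J$, the leader is at $r_{j+1}$ and the followers are at $r_j$. In all these rounds, the leader uses mode 1 and the followers use mode 2.

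*Proof:* We use induction on the round. Two facts hold as long as the modes have been as claimed.

*Fact 1: A good guard is incomplete at every site up to and including the first round in which step 4 is applied to it. In the following round it is still incomplete at every follower.*

Choose $x\in X$ with home the leader and $y\in Y$ with home a follower. While neither is public, no site can pass the guard. The leader lacks $y$, so its probes do not read $x$. The followers lack $x$, so their probes do not read $y$. The first application of step 4 can make $y$ public, but not $x$.

*Fact 2: A bad guard that every site probes in two consecutive rounds is public afterwards.*

If the leader is the home of no element of $X$, the followers broadcast $X$ in the first round, and every site reads $Y$ in the second. Otherwise the leader is the home of all of $Y$. It then reads the whole guard, and the followers read $X$.

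*Addresses.* In round 1, every site is at $r_0$ by c). Suppose the lemma holds through round $2j+1$, with $j<J$, and let $v$ be the exit node of $r_j$. The path to $r_{j+1}$ turns right at $v$. Below $v$, it turns left at good guards and right at bad guards. Call this lower part the *descent*. We first show that its bad guards are public by the end of round $2j+1$.

Suppose $v$ is in the outer tree. Then $r_j$ is the last address of its chain, and $r_{j-n-1},\dots,r_j$ all belong to that chain. Every site has therefore run step 3 from $v$ in each of the last $2n+3$ rounds.

By Fact 1, the good guards in the right subtree of $v$ were incomplete at every site during those rounds. Step 3 thus follows the outer part of the descent at least as far as the first bad guard that is not public, and probes it. By Fact 2, that guard is public two rounds later. After $2n$ rounds, all bad outer guards of the descent are public. After two more, all bad guards in the chain of $r_{j+1}$ are public.

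Suppose instead that $v$ is in a chain. Then the descent stays in that chain. If the chain is not the leftmost one, its bad guards became public before it was entered, by the previous case. The bad guards of the leftmost chain are public after round 2, by step 2 and Fact 2. For $j=0$, the descent meets no bad guard, by c).

In round $2j+1$, the followers apply step 4 to $v$ for the first time and broadcast their parts of its guard. In round $2j+2$, this guard is therefore complete at the leader. By Fact 1, it is incomplete at every follower.

The other pending guards of $r_j$, and all pending guards of $r_{j+1}$, are good. They belong to exit nodes of addresses to the right of $r_j$, so step 4 has not been applied to them. By Fact 1, they are incomplete everywhere. Hence the leader moves to $r_{j+1}$ and the followers stay at $r_j$.

In round $2j+2$, the leader broadcasts all passed guards of $r_{j+1}$, and step 4 is applied only to $v$. Every site is consequently at $r_{j+1}$ in round $2j+3$.

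*Modes.* In each round, the modes follow from the addresses up to that round, because a key is broadcast only by sites at its address.

The leader is at $r_j$ only before any follower has broadcast from there. It holds just its own share of the key, so a) gives mode 1. In round 1, the followers lack the marker. In every later round, a follower holds both its own share of the current key and the leader's share. By a), these total more than $3m/(2L)$. The followers are therefore always in mode 2. ∎

*Theorem 2:* There is an absolute constant $c>0$ with the following property. Whenever $L\ge2$ and $L\ln L\le cd$, there is a separable data set in general position, of dimension at most $d$, on which $L$ fully connected sites satisfy

$$\mathbf P\big(T\ge2^{cd/L}\big)\ge0.95 .$$

*Proof:* The full data set has address $r_J$, so $B^*$ contains all passed guards of $r_J$. A site with basis $B^*$ must therefore be at $r_J$. By Lemmas 6 and 7, $T\ge2J+1\ge1.9^n$ with probability at least $0.95$.

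The dimension is at most $C_1L(n+\ln L)$ for an absolute constant $C_1$. Take $n=\lfloor d/(2C_1L)\rfloor$ and $c$ sufficiently small. ∎

## VI. CONCLUSION AND FUTURE RESEARCH

We have shown that the number of sites can decide whether SV exchange takes linearly or exponentially many rounds. For separable data in $\mathbf R^d$, split at random over a fully connected network, the findings are these.

- For fixed $L$, the worst case expected number of rounds is $2^{\Theta(d)}$, by Proposition 2 and Theorem 2.
- For $L=o(d/\log d)$, the worst case is still superpolynomial in $d$.
- For $L\ge Cd^2\log d$, with $C$ a large constant and $d\ge2$, every data set is solved in at most $24d+1$ rounds with probability at least $0.95$, by (6). This includes the data sets that take two sites exponentially long.
- As $L$ grows, the bound of Theorem 1 tends to $k+1$, and Proposition 4 shows that $k$ rounds can be necessary.

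Several questions remain. We have not located the transition between roughly $d$ and $d^2$ sites. The data sets of Theorem 2 are exponentially large, and we do not control their margin, so they do not suggest that two sites are slow on typical data. Theorem 1 gives no useful bound for noisy problems in which $s$ is proportional to $N$. Finally, Lemma 4 uses the fact that all sites receive the same vectors. It is open whether a similar property holds on the ring and on the random networks studied in [1].

## REFERENCES

[1] Y. Lu, V. Roychowdhury, and L. Vandenberghe, "Distributed parallel support vector machines in strongly connected networks," *IEEE Trans. Neural Netw.*, vol. 19, no. 7, 2008.

[2] N. Syed, H. Liu, and K. Sung, "Incremental learning with support vector machines," in *Proc. 5th ACM SIGKDD Int. Conf. Knowl. Disc. Data Mining*, 1999.

[3] C. Caragea, D. Caragea, and V. Honavar, "Learning support vector machine classifiers from distributed data sources," in *Proc. 20th Nat. Conf. Artif. Intell.*, 2005, pp. 1602–1603.

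[4] H. P. Graf, E. Cosatto, L. Bottou, I. Durdanovic, and V. Vapnik, "Parallel support vector machines: The cascade SVM," in *Proc. NIPS*, 2004, pp. 521–528.

[5] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," arXiv:0910.5816.

[6] L. Carlone, V. Srivastava, F. Bullo, and G. C. Calafiore, "Distributed random convex programming via constraints consensus," arXiv:1207.6226.

[7] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, no. 2, pp. 488–499, 1995.

[8] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, pp. 569–590, 2001.

[9] Y. Brise and B. Gärtner, "Clarkson's algorithm for violator spaces," arXiv:0906.4706.

[10] Y. Lu and V. Roychowdhury, "Parallel randomized support vector machine," in *Proc. 10th Pacific-Asia Conf. Knowl. Disc. Data Mining*, 2006, pp. 205–214.

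[11] K. Hinnenthal, C. Scheideler, and M. Struijs, "Fast distributed algorithms for LP-type problems of bounded dimension," arXiv:1904.10706.

[12] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617.

[13] J. Matoušek, "On geometric optimization with few violated constraints," *Discrete Comput. Geom.*, vol. 14, pp. 365–384, 1995.

[14] R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward, "A new framework for distributed submodular maximization," in *Proc. IEEE FOCS*, 2016.

[15] A. Czumaj, J. Łącki, A. Mądry, S. Mitrović, K. Onak, and P. Sankowski, "Round compression for parallel matching algorithms," arXiv:1707.03478.
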